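# Exact Error Exponents and the Choice of Threshold in Sequential Max-Min MMD Detection of an Anomalous Data Stream

Claude

*Autonomous unpublished manuscript*

***Abstract*—One of $S\ge3$ i.i.d. data streams has an unknown distribution $q$, and the others have an unknown distribution $p$. The test of Sreenivasan and Bhashyam stops when a max-min maximum mean discrepancy (MMD) statistic exceeds $C/n^\alpha$, and $\alpha=1$ did best in their simulations. We ask whether this is the right threshold. For nonatomic $p$ and a bounded, nonnegative, continuous, characteristic kernel, we find the exact error exponent for every $\alpha>0$ and for more general decreasing thresholds. We then let $q$ approach $p$ and show that: (1) $\alpha=1$ is asymptotically best if and only if a tail condition on $p$ and an angle condition on $q-p$ both hold, (2) the fixed sample size test can beat $\alpha=1$ by an arbitrarily large factor, and (3) a logarithmic correction to the threshold removes this unbounded loss. The corrected test has exponent asymptotic to $(S-2)\mathrm{MMD}^2/(2(S-1)\lambda)$, where $\lambda$ is the top eigenvalue of the kernel covariance under $p$. In this limit, no fixed threshold for the statistic improves on it in one direction without losing in another.**

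## I. Introduction

A sequential test for an anomalous data stream needs a statistic and a rule for when that statistic is large enough to stop. Sreenivasan and Bhashyam [10] use a max-min statistic built from the MMD of [5], with threshold $C/n^\alpha$ at time $n$. They prove consistency for every $\alpha>0$. Their simulations favor $\alpha=1$ over $\alpha=1/2$, over $\alpha=2$, and over the fixed sample size (FSS) test of [13]. We determine when these two preferences are justified, and what threshold to use when they are not.

Comparing thresholds requires exact exponents. For MMD-based anomaly tests, the results we know of are lower bounds of order $\mathrm{MMD}^4$ [10], [11], [13]. Over finite alphabets, universal sequential tests were introduced in [6], and exact exponents under two universality constraints were found in [4]. For two streams, Sanov's theorem gives the exact type II exponent of fixed-length kernel tests [12]. Sequential two-sample tests based on betting attain delays of order $\mathrm{MMD}^{-2}$, up to logarithms [9], and the optimal Jensen–Shannon rate [7]. None of these results determines how the max-min test depends on its threshold.

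In this letter, we obtain the exact exponent of the max-min test with one anomalous stream and nonatomic $p$. The derivation combines Sanov's theorem, used as in [12], with the classical scaling of stopping regions [1], [8]. The main work is to solve the resulting nonconvex variational problem for close distributions. Two kinds of error compete there. One is a small fluctuation along the top eigenvector of the kernel covariance, and the other is a large deviation that stops the test very early. The threshold $C/n$ is the only power law at which both have the same order.

Our optimality statements compare stopping rules for the max-min statistic. We do not claim optimality among all tests.

## II. Problem Statement

There are $S\ge3$ independent streams with values in a Polish space, such as $\mathbb R$. One is i.i.d. with law $q$, and the others are i.i.d. with law $p\ne q$. Throughout, $p$ is nonatomic, and the kernel $k$ is continuous and characteristic with $0\le k\le K$.

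Let $\phi(x)=k(x,\cdot)$ and $\mu_\nu=\int\phi\,d\nu$. Then $\mathrm{MMD}(\nu,\nu')=\|\mu_\nu-\mu_{\nu'}\|$, and $\|\phi(x)-\phi(y)\|^2\le2K$. We write $\Delta=\mathrm{MMD}(p,q)$.

Let $x_{il}$ be sample $l$ of stream $i$, and let $Z_l=\phi(x_{il})-\phi(x_{jl})$. The statistics of [10] are

$$M_u^2(i,j,n)=\frac1{n(n-1)}\sum_{l\ne m}\langle Z_l,Z_m\rangle,\qquad \Gamma_n=\max_i\min_{j\ne i}M_u^2(i,j,n).$$

A *boundary* is a continuous nonincreasing function $\tau:(0,2K]\to(0,\infty)$ with $\tau(0+)=\infty$. The associated test stops at

$$N=\min\{n\ge2:\ \Gamma_n>0,\ n>C\tau(\Gamma_n)\}$$

and outputs the maximizing index $i$. Ties are broken uniformly at random. The threshold $C/n^\alpha$ corresponds to $\tau(\gamma)=\gamma^{-1/\alpha}$, with $C^{1/\alpha}$ in place of $C$.

By symmetry, the maximal error probability $P_{\max}$ is the error probability when stream 1 is anomalous, and we assume this from now on. For fixed $p$ and $q$, the error exponent is

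$$E_\tau=\lim_{C\to\infty}\frac{-\log P_{\max}}{\mathbb E[N]}.$$

We write $E_\alpha$ for the exponent of the threshold $C/n^\alpha$. We also write $E^*=\sup_\tau E_\tau$, which allows a boundary tuned to $p$ and $q$.

For a tuple of distributions $\nu=(\nu_1,\dots,\nu_S)$, define

$$d_{ij}=\mathrm{MMD}^2(\nu_i,\nu_j),\qquad G_i=\min_{j\ne i}d_{ij},\qquad \Gamma=\max_iG_i,$$

$$I(\nu)=D(\nu_1\|q)+\sum_{i\ge2}D(\nu_i\|p),$$

where $D$ is the Kullback–Leibler divergence. The *error set* is

$$\mathscr E=\{\nu:\ \Gamma>0,\ G_j=\Gamma\text{ for some }j\ne1\}.$$

## III. Error Exponents and the Choice of Threshold

### A. The exact exponent

*Theorem 1:* For every boundary $\tau$, the test stops almost surely, $\mathbb E[N]/C\to\tau(\Delta^2)$, and

$$E_\tau=\inf_{\nu\in\mathscr E}\frac{\tau(\Gamma(\nu))}{\tau(\Delta^2)}\,I(\nu).\tag{1}$$

*Proof:* See Section VI-A. ∎

Thus an error pattern $\nu$ costs $I(\nu)$ per sample, and it must persist until time $C\tau(\Gamma(\nu))$.

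*Corollary 1:* Unless it is identically infinite, $\log E_\alpha$ is a concave function of $1/\alpha$. Moreover,

$$E_1\ge\frac{(S-2)\Delta^2}{(S-1)K}.\tag{2}$$

*Proof:* By (1), $\log E_\alpha$ is an infimum of affine functions of $1/\alpha$. The bound follows from (1) and Lemma 2(a) in Section VI-B. ∎

Concavity shows that performance is unimodal in $\alpha$. Since $\Delta^2\le2K$, the bound (2) is at least eight times the bound $\Delta^4/(32K^2)$ of [10].

### B. When is $C/n$ the best threshold?

We now fix $p$ and take a sequence $q\to p$ weakly, with $q\neq p$. The limit $C\to\infty$ is always taken first.

Let $\Sigma_p$ be the covariance operator of $\phi(X)$ for $X\sim p$. Let $\lambda>0$ be its largest eigenvalue and $\Pi$ the projection onto the corresponding eigenspace. Define

$$a=\frac{S-2}{2(S-1)\lambda},\qquad u=\frac{\mu_q-\mu_p}{\Delta},\qquad \rho_q=\|\Pi u\|.$$

Thus $\rho_q$ is the cosine of the angle between the anomaly and the noisiest directions of the embedding. For $0<\alpha\le1$, let

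$$\kappa_\alpha=\inf_{\nu:\,\Gamma(\nu)>0}\frac{\sum_{i=1}^SD(\nu_i\|p)}{\Gamma(\nu)^{1/\alpha}},\qquad\kappa=\kappa_1.$$

The constant $\kappa$ is an $S$-stream analogue of the transport–entropy constant that governs sub-Gaussian tails [2].

*Theorem 2:* As $q\to p$:

(a) for $\alpha<1$, $E_\alpha/\Delta^{2/\alpha}\to\kappa_\alpha\in(0,\infty)$;

(b) $E_1/\Delta^2\to\min\{a,\kappa\}>0$;

(c) for $\alpha>1$, $\liminf E_\alpha/\Delta^2\ge a\,(16Ka)^{1-\alpha}$.

*Proof:* See Section VI-C. ∎

In particular, the exponent for $\alpha=1/2$ really is of order $\Delta^4$. If $\kappa<a$, the limit of $E_\alpha/\Delta^2$ at $\alpha=1$ lies strictly below the values guaranteed just above $\alpha=1$.

*Theorem 3:* Let $q\to p$ with $\rho_q\to\rho$.

(a) The best tuned boundary satisfies

$$\limsup\frac{E^*}{\Delta^2}\le a+\frac{S-1}{2S\lambda}\Big(\frac1{S-1}-2\rho\Big)_+^2\le\frac{(S-1)^2}{S(S-2)}\,a.\tag{3}$$

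(b) Suppose that

$$\kappa\ge a\qquad\text{and}\qquad\rho\ge\frac1{2(S-1)}.\tag{4}$$

Then $E_1/E^*\to1$, and $\limsup E_\alpha/E_1<1$ for every fixed $\alpha\ne1$.

(c) If either condition in (4) fails, some fixed $\alpha>1$ has $\liminf E_\alpha/E_1>1$.

*Proof:* See Section VI-D. ∎

### C. A logarithmic correction

We propose to stop at the first $n\ge2$ for which $\Gamma_n>0$ and

$$n\,\Gamma_n\log(6K/\Gamma_n)>C.\tag{5}$$

This is the boundary $\tau(\gamma)=1/(\gamma\log(6K/\gamma))$, and we denote its exponent by $E_{\log}$. The rule needs no knowledge of $p$ or $q$.

To state its optimality, fix a unit top eigenvector $e_0$ of $\Sigma_p$ and define the path

$$dq_\epsilon=\big(1+\epsilon\langle e_0,\phi-\mu_p\rangle\big)\,dp,\qquad\epsilon\downarrow0.\tag{6}$$

Along this path, $\Delta=\lambda\epsilon$ and $\rho_q=1$.

*Theorem 4:*

(a) For every $q\ne p$, $E_{\log}\ge\Delta^2/(8K)$. Along every sequence $q\to p$, $E_{\log}/\Delta^2\to a$.

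(b) Let $\tau$ be a fixed boundary with $\liminf E_\tau/\Delta^2\ge a$ along (6). Then $\gamma\tau(\gamma)$ is slowly varying at $0$, and $\limsup E_\tau/\Delta^2\le a$ along every sequence $q\to p$.

*Proof:* See Section VI-E. ∎

So, for close distributions, no fixed boundary dominates (5). By (3), the rule (5) attains at least the fraction $1-(S-1)^{-2}$ of $E^*$ in the limit. It attains all of $E^*$ under the angle condition alone.

### D. Comparison with the fixed sample size test

The FSS test of [13] takes $n$ samples per stream. It selects the stream with the largest unbiased estimate of squared MMD from the pooled remaining streams. Let $E_{\rm FSS}$ be any limit point of $-n^{-1}\log P_{\max}$ for this test.

*Theorem 5:* As $q\to p$,

$$\frac{S-2}{4S\lambda}\le\liminf\frac{E_{\rm FSS}}{\Delta^2}\le\limsup\frac{E_{\rm FSS}}{\Delta^2}\le\frac1{2\lambda}\sqrt{\frac{S-2}{S}}.$$

If $\rho_q\to1$, then $E_{\rm FSS}/\Delta^2$ converges to the lower value.

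*Proof:* See Section VI-F. ∎

Together with Theorems 2 and 4, this gives

$$\liminf\frac{E_{\rm FSS}}{E_1}\ge\frac{S-2}{4S\lambda\kappa},\qquad \liminf\frac{E_{\log}}{E_{\rm FSS}}\ge\frac{\sqrt{S(S-2)}}{S-1}.\tag{7}$$

When $\rho_q\to1$, we have $E_{\log}/E_{\rm FSS}\to2S/(S-1)$.

## IV. Examples

We take $k(x,y)=e^{-(x-y)^2}$ on $\mathbb R$, so that $K=1$.

*1) Both conditions hold.* Section VI-C shows that $\kappa\ge(S-1)/(SK)$. Hence $\kappa\ge a$ whenever $\lambda\ge S(S-2)/(2(S-1)^2)$, a number below $1/2$. For an equal mixture of two narrow, well separated Gaussians, $\lambda$ is arbitrarily close to $1/2$. For such $p$, the threshold $C/n$ is asymptotically optimal along (6).

*2) The angle condition fails.* Let $p=\mathscr N(0,1)$, as in the simulations of [10]. The nonzero spectrum of $\Sigma_p$ is that of the centered kernel operator on $L^2(p)$, which preserves parity. Its odd part has trace $1/3$ and has the eigenfunction $xe^{-x^2/2}$ with eigenvalue $1/4$. Its even part has trace $2/3-5^{-1/2}<1/4$.

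Thus $\lambda=1/4$, and the top eigenvector is odd. Every symmetric $q$ therefore has $\rho_q=0$. By Theorem 3(c), some $\alpha>1$ beats $\alpha=1$ along any sequence of symmetric alternatives converging to $p$, such as vanishing Laplace contamination.

*3) The tail condition fails by an unbounded factor.* Let $p=\mathscr N(0,s^2)$ with $s$ large. Schur's test gives

$$\lambda\le\sup_x\int k(x,y)\,dp(y)\le\frac1{\sqrt2\,s}.$$

In the definition of $\kappa$, set one distribution to $\mathscr N(0,1)$ and the others to $p$. The divergence is at most $\log s$, and $\Gamma\to5^{-1/2}$ as $s\to\infty$. Hence $\lambda\kappa=O((\log s)/s)$.

By (7) and Theorem 4, for $q$ close to $p$, both the FSS test and the rule (5) beat $C/n$ by a factor of order at least $s/\log s$.

## V. Summary and Future Work

For one anomalous stream and nonatomic $p$, we found the exact exponent of the max-min MMD test for every boundary. For close distributions, $C/n$ is the best threshold exactly under (4), and it can lose an unbounded factor to fixed sampling. The rule (5) removes that unbounded loss and is not dominated by any fixed boundary. We have not treated several anomalous streams, or the joint limit in which $q\to p$ as $C\to\infty$.

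## VI. Appendix

Write $\pi_1=q$ and $\pi_i=p$ for $i\ge2$. Let $\hat\nu_n$ be the tuple of empirical distributions. By Sanov's theorem [3, Thm. 6.2.10] and independence, $\hat\nu_n$ satisfies the large deviation principle in the weak topology with good rate function $I$.

Each $d_{ij}$ is weakly continuous, and expanding the square gives

$$|M_u^2(i,j,n)-d_{ij}(\hat\nu_n)|\le 2K/(n-1).\tag{8}$$

For $\nu\in\mathscr E$, we relabel the typical streams so that $G_2=\Gamma$.

### A. Proof of Theorem 1

Call $\nu\in\mathscr E$ *robust* if either $G_2>G_1$, or $d_{12}<\min\{d_{1l},d_{2l}\}$ for all $l\ge3$. Both conditions are open, and each implies $G_2\ge G_1$.

*Lemma 1:* Let $\nu\in\mathscr E$ have $D(\nu_i\|p)<\infty$ for $i\ge2$. Then $\nu$ is a weak limit of robust tuples $\nu'$ with $\nu_1'=\nu_1$ and $D(\nu_i'\|p)\to D(\nu_i\|p)$ for $i\ge2$.

*Proof:* For $i\ge2$, $\nu_i$ is nonatomic. So the bounded functions $f$ with $\int f\,d\nu_i=0$ form an infinite-dimensional space, modulo null sets. The map $f\mapsto\int f\phi\,d\nu_i$ is injective on this space, because $k$ is characteristic. We can therefore choose $f_2,\dots,f_S$ whose images are orthonormal and orthogonal to every $\mu_{\nu_j}$.

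Set $\nu_2'=(1+\sqrt\epsilon f_2)\nu_2$, and $\nu_l'=(1+\sqrt{2\epsilon}f_l)\nu_l$ for $l\ge3$. The divergences converge as $\epsilon\to0$, and

$$d_{12}'=d_{12}+\epsilon,\qquad d_{1l}'=d_{1l}+2\epsilon,\qquad d_{2l}'=d_{2l}+3\epsilon.$$

If $d_{12}>G_1$, then for small $\epsilon$,

$$G_1'\le G_1+2\epsilon<\min\{d_{12},G_1+3\epsilon\}\le G_2'.$$

Otherwise $d_{12}=G_1\le G_2$, and $\nu'$ satisfies the second robustness condition. ∎

*Stopping time.* We have $N\ge C\tau(2K)\to\infty$, and $\Gamma_n\to\Delta^2$ almost surely. Hence $N/C\to\tau(\Delta^2)$ almost surely.

Let $n>C\tau(\Delta^2/2)$ be large. If $N>n$, then $G_1(\hat\nu_n)\le3\Delta^2/4$ by (8). This closed set excludes the true tuple, so for some $c>0$,

$$\mathbb P[N>n]\le e^{-cn}.\tag{9}$$

This gives almost sure stopping and uniform integrability of $N/C$. Thus $\mathbb E[N]/C\to\tau(\Delta^2)$.

*Upper bound on the error.* Let $W=\inf_{\mathscr E}\tau(\Gamma)I$. Fix $W'<W$, $\eta>0$, and a large $T$. Cover $[\tau(2K),T]$ by finitely many intervals $[t,(1+\eta)t]$ with $t\ge\tau(2K)$, and put

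$$\gamma_t=\min\{\gamma:\tau(\gamma)\le(1+\eta)t\}>0.$$

Suppose the test errs at a time $n$ with $n/C$ in such an interval. For any $\epsilon>0$ and all large $C$, (8) places $\hat\nu_n$ in the closed set

$$F_\epsilon=\{\Gamma\ge\gamma_t-\epsilon,\ \ G_1\le\max_{j\ne1}G_j+\epsilon\}.$$

Since $I$ has compact level sets, $\inf_{F_\epsilon}I\uparrow\inf_{F_0}I$ as $\epsilon\downarrow0$. On $F_0\subset\mathscr E$ we have $I\ge W/((1+\eta)t)$. By Sanov's theorem, each such $n$ contributes at most $\exp(-CW'/(1+\eta))$ for large $C$.

There are $O(C)$ such times, and (9) bounds the contribution of times beyond $CT$. Letting $T\to\infty$, $\eta\downarrow0$ and $W'\uparrow W$ gives $\liminf(-\log P_{\max})/C\ge W$.

*Lower bound on the error.* Take a robust $\nu$ with $I(\nu)<\infty$, and let the streams be i.i.d. from $\nu_1,\dots,\nu_S$. Let $L_n$ be the log-likelihood ratio of this law to the true law. Almost surely,

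$$N/C\to\tau(\Gamma(\nu)),\qquad L_N/N\to I(\nu).$$

By robustness, stream 2 eventually beats or exactly ties stream 1. So the output differs from 1 with probability at least $1/2-o(1)$. Changing measure gives, for each $\eta>0$,

$$P_{\max}\ge\mathbb E_\nu\big[e^{-L_N};\ \text{output}\ne1\big]\ge\big(\tfrac12-o(1)\big)e^{-C(\tau(\Gamma(\nu))I(\nu)+\eta)}.$$

Lemma 1 and continuity of $\tau$ give $\limsup(-\log P_{\max})/C\le W$. ∎

### B. Bounds on the variational problem

Put $w_i=\mu_{\nu_i}-\mu_{\pi_i}$, $r=\sqrt\Gamma/\Delta$, and $\theta_0=1/(S-1)$.

As $q\to p$, we have $\Delta\to0$ and $\Sigma_q\to\Sigma_p$ in Hilbert–Schmidt norm, because $k$ and $k^2$ are bounded and continuous. By passing to subsequences, we may assume $\rho_q\to\rho$. Also $\lambda\le K/2$, so $a\ge1/(2K)$.

*Lemma 2:*

(a) Every tuple satisfies $I\ge\sum_i\|w_i\|^2/K$. On $\mathscr E$,

$$I\ge\frac{(S-2)\Gamma}{(S-1)K}\qquad\text{and}\qquad I\ge\frac{\Delta^2}{8K}.$$

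(b) There is a constant $c_p>0$, depending only on $p$ and $k$, such that whenever $q\to p$ and $I(\nu)\to0$,

$$I\ge(1-o(1))\sum_i\Big(\frac{\|w_i\|^2}{2\lambda}+c_p\|w_i-\Pi w_i\|^2\Big).\tag{10}$$

If also $\nu\in\mathscr E$, then $I\ge(a-o(1))\Gamma$.

*Proof:* (a) We have $\|w_i\|\le\sqrt{2K}\,\mathrm{TV}(\nu_i,\pi_i)$, so Pinsker's inequality gives the first claim. With $\bar w$ the mean of $w_2,\dots,w_S$,

$$\sum_i\|w_i\|^2=\|w_1\|^2+(S-1)\|\bar w\|^2+\theta_0\sum_{2\le i<l}\|w_i-w_l\|^2.\tag{11}$$

On $\mathscr E$, each of the $S-2$ terms $\|w_2-w_l\|^2$ is at least $\Gamma$. So (11) is at least $(S-2)\theta_0\Gamma=2\lambda a\Gamma$, which gives the second claim.

Since $G_1\le\Gamma$, some $l\ge2$ has

$$\|\Delta u+w_1-w_l\|\le\sqrt\Gamma\le\|w_2-w_3\|.$$

The triangle inequality then gives $\Delta^2\le8\sum_i\|w_i\|^2$.

(b) Since $\Sigma_p$ is compact, some $\lambda'\in(0,\lambda)$ bounds all its other eigenvalues. By (a), $w_i\to0$. Put $z=\Pi w_i/\lambda+(w_i-\Pi w_i)/\lambda'$. The Donsker–Varadhan inequality and boundedness of $\phi$ give

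$$D(\nu_i\|\pi_i)\ge\langle z,w_i\rangle-\tfrac12\langle z,\Sigma_{\pi_i}z\rangle-O(\|z\|^3).$$

Now $\langle z,\Sigma_pz\rangle\le\langle z,w_i\rangle$ and $\Sigma_{\pi_i}\to\Sigma_p$. This proves (10) with $c_p=(1/\lambda'-1/\lambda)/2$. The last claim follows from (11). ∎

For upper bounds, choose a unit top eigenvector $e$, depending on $q$, with $\langle u,e\rangle=-\rho_q$. For fixed real numbers $y_1,\dots,y_S$, set

$$d\nu_i=\Big(1+\frac{\Delta y_i}\lambda\langle e,\phi-\mu_{\pi_i}\rangle\Big)d\pi_i.$$

These are probability measures for small $\Delta$. Direct calculation gives

$$w_i=\frac{\Delta y_i}{\lambda}\Sigma_{\pi_i}e=\Delta y_ie+o(\Delta),\qquad I=\frac{\Delta^2}{2\lambda}\sum_iy_i^2+o(\Delta^2),\tag{12}$$

and $w_i=\Delta y_ie$ exactly for $i\ge2$.

Define

$$A(\theta)=a+\frac{S-1}{2S\lambda}(\theta-\theta_0)^2,\qquad f_\theta(r)=(1-\theta^2)r^2+2\rho\theta r-1.$$

For $0\le\theta<1$, the function $f_\theta$ increases on $(0,\infty)$ and has a unique positive root $r_\theta$. Note that $f_\theta(1)=\theta(2\rho-\theta)$.

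Call $(\theta,r)\in[0,\frac12]\times(0,\infty)$ *admissible* if

$$1-2\rho\theta r+\theta^2r^2<r^2<1+2\rho(1-\theta)r+(1-\theta)^2r^2.\tag{13}$$

*Lemma 3:* If $(\theta,r)$ is admissible, then for $q$ near $p$ there are $\nu\in\mathscr E$ with $\Gamma=r^2\Delta^2$ and $I/\Gamma\to A(\theta)$. The pair is admissible in each of these cases:

1. $\theta<1/2$, and $r$ is slightly larger than $r_\theta$.
2. $\theta\le2\rho$, and $r$ is slightly larger than $1$.

*Proof:* In (12), take $y$ to be the vector $r(\theta,1,0,\dots,0)$ minus its mean. Then

$$\sum_iy_i^2=r^2\Big(\theta^2+1-\frac{(1+\theta)^2}S\Big)=2\lambda r^2A(\theta).$$

For $l\ge3$ we have $d_{2l}=r^2\Delta^2$. The ratios $d_{1l}/\Delta^2$ and $d_{12}/\Delta^2$ converge to the left and right members of (13), respectively. Hence eventually $G_1<G_2=\Gamma=r^2\Delta^2$.

The first inequality in (13) says $f_\theta(r)>0$. The right member of (13) exceeds the left by $2\rho r+(1-2\theta)r^2$, which gives case 1. In case 2, $f_\theta(1)\ge0$, and the second inequality is strict at $r=1$. ∎

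### C. Proof of Theorem 2

For tuples in the definition of $\kappa_\alpha$, put $v_i=\mu_{\nu_i}-\mu_p$. Then

$$\sum_i\|v_i\|^2\ge\frac1S\sum_{i<l}\|v_i-v_l\|^2\ge\frac{S-1}S\,\Gamma.$$

Pinsker's inequality gives $\kappa\ge(S-1)/(SK)$. Since $\Gamma\le2K$, each $\kappa_\alpha$ is positive. It is finite because we may take one $\nu_i\ne p$ of finite divergence and all the others equal to $p$.

*Upper bounds for $\alpha\le1$.* By (1), $E_\alpha/\Delta^{2/\alpha}=\inf_{\mathscr E}I/\Gamma^{1/\alpha}$. Take a near-minimizer for $\kappa_\alpha$, relabel it so that $G_2=\Gamma$, and make it robust by Lemma 1.

By truncation and Lusin's theorem, we may assume that $g=d\nu_1/dp$ is bounded and continuous. This changes $\nu_1$ in total variation, and its divergence, by arbitrarily little. Now replace $\nu_1$ by $gq/\int g\,dq$. This measure converges weakly to $\nu_1$, and its divergence from $q$ converges to $D(\nu_1\|p)$. The tuple eventually lies in $\mathscr E$ by robustness. Thus

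$$\limsup E_\alpha/\Delta^{2/\alpha}\le\kappa_\alpha.$$

Lemma 3 with $\theta\uparrow\theta_0$ also gives $\limsup E_1/\Delta^2\le a$.

*Lower bounds for $\alpha\le1$.* Take near-minimizers of $I/\Gamma^{1/\alpha}$. The ratio is bounded, and hence so is $I$. Pass to a subsequence with $\Gamma\to\gamma$.

Suppose $\gamma>0$. Bounded divergence from a tight family implies tightness, so a further subsequence of the tuples converges weakly. Joint lower semicontinuity of $D$ shows that the limiting ratio is at least $\kappa_\alpha$.

Suppose $\gamma=0$. For $\alpha<1$ this is impossible by Lemma 2(a). For $\alpha=1$ we have $I\to0$, and Lemma 2(b) gives $I/\Gamma\ge a-o(1)$. This proves (a) and (b).

*The case $\alpha>1$.* Here $E_\alpha/\Delta^2=\inf_{\mathscr E}R$, where

$$R=r^{-2/\alpha}\,\frac I{\Delta^2}=r^{2-2/\alpha}\,\frac I\Gamma.$$

Since $16Ka>1$, it suffices to consider tuples with $R\le2a$. For these, the two bounds on $\mathscr E$ in Lemma 2(a) show that $r$ is bounded and that $r^{2/\alpha}\ge1/(16Ka)$. Hence $I\to0$, and

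$$r^{2-2/\alpha}\ge(16Ka)^{1-\alpha},\qquad I/\Gamma\ge a-o(1).\tag{14}$$

This proves (c). ∎

### D. Proof of Theorem 3

(a) Every boundary is nonincreasing, so (1) gives

$$E^*\le\inf\{I(\nu):\nu\in\mathscr E,\ \Gamma\ge\Delta^2\}.$$

Apply Lemma 3 with $\theta=\min\{2\rho,\theta_0\}$ and $r\downarrow1$. This gives the first inequality in (3). The second is its value at $\rho=0$.

(b) Theorem 2(b) and part (a) give $E_1/\Delta^2\to a$ and $E^*/\Delta^2\to a$. For $\alpha<1$, Theorem 2(a) gives $E_\alpha=o(\Delta^2)$.

For $\alpha>1$, take $\theta=\theta_0-\eta$ with $\eta>0$ small. Since $2\rho\ge\theta_0$, we have $f_\theta(1)\ge\theta\eta$. Also $f_\theta'\le3$ on $[0,1]$, so $r_\theta\le1-\theta\eta/3$. Lemma 3 gives

$$\limsup E_\alpha/\Delta^2\le(1-\theta\eta/3)^{2-2/\alpha}\big(a+O(\eta^2)\big).$$

For small $\eta$, the right side is less than $a$.

(c) If $\kappa<a$, apply Theorem 2(b) and (c) with $\alpha$ close to 1.

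Now suppose $2\rho<\theta_0$. We claim there is $\eta>0$ such that, eventually along the sequence,

$$\nu\in\mathscr E,\ \ r^2\le1+\eta\quad\Longrightarrow\quad I\ge(a+\eta)\Gamma.\tag{15}$$

If not, some subsequence carries tuples in $\mathscr E$ with $\limsup r\le1$ and $\limsup I/\Gamma\le a$. By Lemma 2(a), $r$ stays away from zero, so we may assume $r\to r_\infty\in(0,1]$. Also $I\to0$.

In (10) and (11), the terms $\|w_2-w_l\|^2$ already contribute at least $(a-o(1))\Gamma$. All other terms must therefore be $o(\Delta^2)$, and $\|w_2-w_l\|^2=\Gamma+o(\Delta^2)$ for $l\ge3$. It follows that $w_1$ and all $w_i-\Pi w_i$ are $o(\Delta)$, and

$$\|w_2\|/\Delta\to(1-\theta_0)r_\infty,\qquad\|w_l\|/\Delta\to\theta_0r_\infty\quad(l\ge3).$$

Consequently, for each $l\ge2$ and the corresponding $\theta\in\{\theta_0,1-\theta_0\}$,

$$\liminf\frac{d_{1l}-\Gamma}{\Delta^2}\ge-f_\theta(r_\infty)\ge-f_\theta(1)=\theta(\theta-2\rho)>0.$$

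The last inequality uses $1-\theta_0\ge\theta_0>2\rho$. Thus $G_1>\Gamma$ eventually, a contradiction. This proves (15).

Splitting at $r^2=1+\eta$ and using (14) and (15), we obtain

$$\liminf\frac{E_\alpha}{\Delta^2}\ge\min\big\{2a,\ (a+\eta)(16Ka)^{1-\alpha},\ (1+\eta)^{1-1/\alpha}a\big\}.$$

For $\alpha>1$ close to 1, this exceeds $a\ge\lim E_1/\Delta^2$. ∎

### E. Proof of Theorem 4

We first record a consequence of Lemma 3. Suppose $\gamma\tau(\gamma)$ is slowly varying, meaning that for each $r>0$,

$$H(r,\Delta):=\frac{r^2\tau(r^2\Delta^2)}{\tau(\Delta^2)}\to1\quad\text{as }\Delta\to0.$$

For any admissible pair and any boundary, (1) gives

$$E_\tau/\Delta^2\le H(r,\Delta)\,(A(\theta)+o(1)).\tag{16}$$

Letting $\theta\uparrow\theta_0$ in case 1 of Lemma 3 shows that $\limsup E_\tau/\Delta^2\le a$ along every sequence $q\to p$.

(a) Put $\ell(\gamma)=\log(6K/\gamma)>1$. The function $1/\ell$ is slowly varying, so the upper bound just proved applies. By (1), $E_{\log}/\Delta^2=\inf_{\mathscr E}R$, where

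$$R=\frac{\ell(\Delta^2)}{\ell(\Gamma)}\,\frac I\Gamma.$$

If $\Gamma\ge\Delta^2$, then $R\ge I/\Gamma\ge1/(2K)$. If $\Gamma<\Delta^2$, then $\ell(\Gamma)\le\ell(\Delta^2)(1+\log r^{-2})$, so

$$R\ge\frac{r^{-2}}{8K(1+\log r^{-2})}\ge\frac1{8K}.\tag{17}$$

This proves the bound for every $q$.

Now let $q\to p$ and take near-minimizers, for which $R$ is bounded. By (17), $r$ stays away from zero, so $\ell(\Delta^2)/\ell(\Gamma)\ge1-o(1)$. Hence $I/\Gamma$ is bounded.

Since $I/\Gamma\ge1/(2K)$ and $\ell(\Delta^2)\to\infty$, boundedness of $R$ also forces $\Gamma\to0$. Thus $I\to0$, and Lemma 2(b) gives $R\ge a-o(1)$.

(b) Along (6), $\rho=1$ and $\Delta$ takes all small positive values. By (13), $(\theta_0,r)$ is admissible whenever $(S-1)/S<r<S-1$. For these $r$, the hypothesis and (16) give

$$\liminf_{\Delta\to0}H(r,\Delta)\ge1.$$

If $r$ is near 1, both $r$ and $1/r$ lie in this range. The identity $H(r,\Delta)H(1/r,r\Delta)=1$ then gives $H(r,\Delta)\to1$.

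The identity $H(rr',\Delta)=H(r,\Delta)H(r',r\Delta)$ extends this to all $r>0$. So $\gamma\tau(\gamma)$ is slowly varying, and the opening observation completes the proof. ∎

### F. Proof of Theorem 5

Let $m_i=\mu_{\nu_i}$, and let $\bar m$ be the mean of $m_1,\dots,m_S$. At $\nu=\hat\nu_n$, the FSS statistic for stream $i$ equals $(S/(S-1))^2\|m_i-\bar m\|^2+O(K/n)$.

Apply Sanov's theorem, handling the $O(K/n)$ term as in Section VI-A. By symmetry among the typical streams, $E_{\rm FSS}$ lies between the infima of $I$ over $\{B\le0\}$ and over $\{B<0\}$, where

$$B=\|m_1-\bar m\|^2-\|m_2-\bar m\|^2.$$

Put $b=(S-2)/S$, and define

$$U=w_1-w_2,\qquad V=\frac1b\Big(w_1+w_2-\frac2S\sum_iw_i\Big).$$

The coefficient vectors of $U$ and $bV$ are orthogonal, with squared norms $2$ and $2b$. Hence

$$B=b\langle\Delta u+U,\Delta u+V\rangle,\qquad\sum_i\|w_i\|^2\ge\tfrac12\big(\|U\|^2+b\|V\|^2\big).$$

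*Upper bounds.* For any real $x$ and $z$, we can choose $y$ in (12) in the span of the two coefficient vectors so that $U=\Delta xe+o(\Delta)$ and $V=\Delta ze+o(\Delta)$. Then

$$\frac B{b\Delta^2}\to1-\rho(x+z)+xz,\qquad\frac I{\Delta^2}\to\frac{x^2+bz^2}{4\lambda}.$$

Taking $x=-b^{1/4}$ and $z\downarrow b^{-1/4}$ makes the first limit negative and gives the bound $\sqrt b/(2\lambda)$. When $\rho=1$, taking $x=0$ and $z\downarrow1$ gives $b/(4\lambda)$.

*Lower bound.* We have

$$2B/b=\|\Delta u+U+V\|^2+\Delta^2-\|U\|^2-\|V\|^2.$$

So $B\le0$ implies $\|U\|^2+\|V\|^2\ge\Delta^2$, and therefore $\sum_i\|w_i\|^2\ge b\Delta^2/2$. By the upper bound, near-minimizers have $I\to0$. Then (10) gives $\liminf E_{\rm FSS}/\Delta^2\ge b/(4\lambda)$. ∎
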